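# Resolving nearby communities under degree heterogeneity: sharp limits from the degree sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close the communities of a degree-corrected stochastic block model can be if they are still to be counted and located. The node weights are unknown and arbitrary, provided the average degree exceeds a constant. We assume a bounded number of communities, each represented at every scale of degree, with comparable connection probabilities and with differences that survive a second step of the random walk. Suppose that node $i$ has expected degree of order $t_i$, that the communities are at least $\Delta$ apart, and that at most $m$ of them are close together. Their number can then be estimated consistently, uniformly over such models, if and only if $\sum_i(1\wedge t_i\Delta^2)^{2m-2}\to\infty$. If the non-zero eigenvalues of the walk are also bounded away from zero, their degree-corrected positions can be estimated with error $o(\varepsilon)$ if and only if $\sum_i(1\wedge t_i\varepsilon^2)\{1\wedge t_i(\Delta\vee\varepsilon)^2\}^{2m-2}\to\infty$. These conditions hold from bounded to linear degree and lose no logarithmic factors. The lower bounds come from a way of simulating the whole graph from independent, degree-weighted observations.

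## 1 Introduction

Before the communities of a network can be interpreted, one needs to know how many there are and how they differ. These questions are usually posed under the degree-corrected stochastic block model [11], in which each node has a weight governing its number of connections, and a community governing where they go.

Modell and Rubin-Delanchy [15] gave this model a useful geometric description. In the spectral embedding of the random walk Laplacian, the $K$ communities appear as $K$ points, their *degree-corrected latent positions*. A node of expected degree $t_i$ is displaced from its community's point by an asymptotically Gaussian error, of size $t_i^{-1/2}$ relative to the whole configuration. They therefore proposed to treat the embedded nodes as an independent sample from a mixture with precisions proportional to degree.

Their central limit theorem concerns finitely many nodes, fixed communities and polylogarithmic degrees, and in that setting the clusters eventually separate. Taken literally, however, the weighted mixture suggests something much stronger. A mixture can be fitted even when its components overlap almost entirely. It should therefore be possible to resolve communities which are far closer together than the error of any embedded node, with the nodes of high degree playing a special role.

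We prove that this is so, and find the limits for every degree sequence whose average exceeds a constant. Under the regularity conditions of Section 3, if at most $m$ communities are close together and their separation is at least $\Delta$, node $i$ contributes
$$(1\wedge t_i\Delta^2)^{2m-2}$$
to the task of counting them. Under an additional eigenvalue condition, it contributes this quantity times $1\wedge t_i\varepsilon^2$ to the task of locating them to accuracy $\varepsilon\le\Delta$. Each task is feasible exactly when the total contribution diverges. For well-separated communities ($m=1$) this gives the linear weighting of [15]. For nearby communities, the weight is a higher power of the degree.

Existing theory for degree-corrected models largely concerns other regimes or other targets. Gao et al. [7] and Ke and Wang [12] obtain optimal rates for the memberships of individual nodes. Jin et al. [10] estimate $K$ when the block matrix is non-singular and the eigenvalues of the expected adjacency matrix satisfy $|\lambda_K|/\sqrt{\lambda_1}\to\infty$ sufficiently fast, and show that this ratio governs the worst case. With all degrees of order $t$, their condition requires $\Delta\gg t^{-1/2}$. Over our class, the limit is $t^{-1/2}n^{-1/(4m-4)}$. The closest construction to ours is the goodness-of-fit test of Zhang and Amini [20], which splits the nodes and compresses rows of the adjacency matrix into counts. Its theory requires growing degrees and consistently estimated labels. Without degree correction, Tang et al. [17] study efficient estimation of a fixed block matrix, and Abbe et al. [1] study consistent estimation of a fixed graphon at bounded degree.

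The exponents $2m-2$ and $2m-1$ are familiar from finite mixtures of identically distributed observations [9, 19] and from super-resolution [6]. We borrow moment matching and polynomial test functions from that literature. For binomial data with unequal, known numbers of trials, Lee and Kennedy [14] use a different effective sample size at each polynomial order to estimate a smooth mixing density. In a graph, the observations are dependent, their precisions are unknown, and the coordinates in which they form a mixture must be learned.

Section 2 introduces the distance between communities, and Section 3 defines the class of models. Section 4 states the results. Section 5 describes the estimators and Section 6 concludes. The proofs are in the appendices.

## 2 The random walk between communities

Let $\mathbf B$ be a symmetric $K\times K$ matrix with positive entries, and let $s_k>0$ be the share of the total node weight held by community $k$. The random walk between communities has transition matrix
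$$\Pi_{k\ell}=\frac{\mathbf B_{k\ell}s_\ell}{(\mathbf Bs)_k}.$$
We write $\Pi_k$ for its $k$th row and measure the distance between two communities by
$$\delta_{k\ell}=\|\Pi_k-\Pi_\ell\|_1 .$$
Three elementary facts connect this distance with the embedding.

1. The matrix $\Pi$ is reversible, hence diagonalisable. Its non-zero eigenvalues are those of the population random walk Laplacian.
2. If $\mathbf B_{k\ell}=v_k^\top\mathbf I_{p,q}v_\ell$ with $p+q=\operatorname{rank}\mathbf B$, then $\Pi_k$ is an injective linear image of the degree-corrected position $v_k/(\mathbf Bs)_k$. Here $\mathbf I_{p,q}$ is diagonal with $p$ entries $1$ and $q$ entries $-1$.
3. A further step contracts distances: $\|(\Pi_k-\Pi_\ell)\Pi\|_1\le\frac12\delta_{k\ell}\max_{k',\ell'}\delta_{k'\ell'}$.

Since the node weights are unknown, $\mathbf B$ is identifiable only up to diagonal scaling. We therefore estimate $\bar{\mathbf B}_{k\ell}=\mathbf B_{k\ell}/\sqrt{\mathbf B_{kk}\mathbf B_{\ell\ell}}$. This matrix determines the rays through $v_1,\dots,v_K$ up to an indefinite orthogonal transformation.

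**Definition 2.1 (Loss).** For symmetric matrices $\mathbf B,\mathbf B'$ with positive diagonals, possibly of different sizes, let
$$\mathcal L(\mathbf B,\mathbf B')=\min_{\mathcal R}\ \max_{(k,k'),(\ell,\ell')\in\mathcal R}|\bar{\mathbf B}_{k\ell}-\bar{\mathbf B}'_{k'\ell'}|.$$
The minimum is over relations $\mathcal R$ which pair every community of either matrix with at least one community of the other.

Composing relations shows that $\mathcal L$ satisfies the triangle inequality.

## 3 Random graph models

**Definition 3.1 (Degree-corrected stochastic block model).** Let $w_1,\dots,w_n\in(0,1]$. The labels $z_i$ are independent with $\mathbb P(z_i=k)=\pi_{ik}$. Given the labels, $\mathbf A$ is symmetric with zero diagonal, and its entries $\mathbf A_{ij}\sim\text{Bernoulli}(w_iw_j\mathbf B_{z_iz_j})$, $i<j$, are independent.

All parameters may depend on $n$, and deterministic labels are allowed. We set
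$$W=\sum_iw_i,\qquad t_i=w_iW,\qquad s_k=W^{-1}\sum_iw_i\pi_{ik}.$$

**Definition 3.2 (Model classes).** Fix integers $1\le m<\bar K$, a constant $c\in(0,1)$ and the weights. The class $\mathcal M(\Delta)$ consists of the models with $K\le\bar K$ communities such that:

- **(A1)** $c\le\mathbf B_{k\ell}\le1$ for all $k,\ell$.
- **(A2)** $\sum_i\pi_{ik}\mathbb I\{w_i\ge cx\}\ge c\sum_i\mathbb I\{w_i\ge x\}$ for all $k$ and $x>0$.
- **(A3)** $\delta_{k\ell}\ge\Delta$ for $k\ne\ell$. For each $k$, at most $m$ communities $\ell$, including $k$, have $\delta_{k\ell}<c$.
- **(A4)** $\|(\Pi_k-\Pi_\ell)\Pi\|_1\ge c\,\delta_{k\ell}$ for all $k,\ell$.

The subclass $\mathcal M_0(\Delta)$ satisfies the stronger condition

- **(A5)** $\|\omega\Pi\|_1\ge c\|\omega\|_1$ for every $\omega$ in the row space of $\Pi$.

By (A1), node $i$ has expected degree of order $t_i$. Condition (A2) asks that each community has a share of the nodes above every scale of degree. It holds for any weights if $\pi_{ik}\ge c$. For small $c$ it also holds, with high probability, in the setting of [15], where each community has its own fixed weight distribution.

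Condition (A4) says that the difference between two communities remains visible after two steps of the walk. It does not restrict the rank of $\mathbf B$. Indeed, suppose that $\Pi$ approaches a limit of rank at least two in which some rows coincide. Then (A4) holds for some $c$ unless a normalised difference of rows approaches the left kernel of that limit. By the third fact of Section 2, (A4) makes the second part of (A3) automatic when $m=\bar K-1$.

Up to the value of the constant, (A5) says that the non-zero eigenvalues of $\Pi$ are bounded away from zero. It describes a well-conditioned embedding whose dimension may be smaller than $K$, as in [15].

## 4 Estimation theory

Throughout, we assume that
$$\frac1n\sum_it_i=\frac{W^2}{n}\ge C_0,\tag{1}$$
where $C_0\ge2$ is a sufficiently large constant depending only on $\bar K$ and $c$. Nothing else is assumed about the weights. The necessity statements require $c\le c_0(\bar K)$, so that the classes are rich enough. Estimators may be randomised.

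**Theorem 4.1 (Counting communities).** *Let $m\ge2$ and $0<\Delta=\Delta_n\to0$. There is an estimator $\hat K$ with $\sup_{\mathcal M(\Delta)}\mathbb P(\hat K\ne K)\to0$ if and only if*
$$\sum_{i=1}^n(1\wedge t_i\Delta^2)^{2m-2}\to\infty.\tag{2}$$
*The same holds for $\mathcal M_0(\Delta)$.*

**Theorem 4.2 (Locating communities).** *Let $0<\varepsilon=\varepsilon_n\to0$ and $0\le\Delta=\Delta_n\to0$. There is an estimator $\hat{\mathbf B}$ with $\mathcal L(\hat{\mathbf B},\mathbf B)/\varepsilon\to0$ in probability, uniformly over $\mathcal M_0(\Delta)$, if and only if*
$$\sum_{i=1}^n(1\wedge t_i\varepsilon^2)\,\{1\wedge t_i(\Delta\vee\varepsilon)^2\}^{2m-2}\to\infty.\tag{3}$$

In both theorems, the estimator is given $\bar K,m,c$ and the target scales, but not the weights. The impossibility holds even if the weights are known.

Neither (1) nor (A4) can simply be dropped. Below the Kesten–Stigum threshold, a symmetric two-community model of bounded degree is contiguous to a model with one community [16].

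The next result gives two special cases. We call $a_n$ the *limit* for a task if the task is feasible at scale $b_n\to0$ exactly when $b_n/a_n\to\infty$.

**Corollary 4.3.** *In the setting of Theorems 4.1 and 4.2:*

*(a) If $t_i\asymp t$ for all $i$, the limit for counting is $t^{-1/2}n^{-1/(4m-4)}$. The limit for locating is*
$$\min\left\{t^{-1/2}n^{-1/(4m-2)},\ (nt)^{-1/2}(1\wedge t\Delta^2)^{-(m-1)}\right\}.$$

*(b) If $t_i\asymp(n/i)^{1/\alpha}$ with $\alpha>2$, the limit is $n^{-1/\{2(r\wedge\alpha)\}}$ when $r\ne\alpha$, and $(n\log n)^{-1/(2\alpha)}$ when $r=\alpha$. Here $r=2m-2$ for counting, and $r=2m-1$ for locating with $\Delta=0$.*

Thus, at a large but bounded degree, two nearby communities can be resolved at any distance much greater than $n^{-1/4}$. Resolution deteriorates as more communities crowd together. Under a power law, the deterioration stops once $r$ exceeds $\alpha$, because the hubs then carry most of the information.

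The lower bounds rest on a comparison between the whole graph and independent observations whose precision is proportional to degree.

**Theorem 4.4 (Simulation from independent observations).** *Fix integers $T,J$ and $c\in(0,1/2)$. There are constants $\lambda_0,C$ with the following property. Let $\mathbf M\in[c,1-c]^{T\times T}$ be symmetric, let $\Theta$ be a set of at most $J$ probability vectors in $\mathbb R^T$, and let $\lambda\ge\lambda_0$. For $\theta\in\Theta^n$, let $P_\theta$ be the law of the graph with independent edges of probabilities $w_iw_j\theta_i^\top\mathbf M\theta_j$.*

*There is a randomised map, not depending on $\theta$, which takes independent counts*
$$Y_{ia}\sim\text{Poisson}(\lambda t_i\theta_{ia}),\qquad i\le n,\ a\le T,$$
*to a graph with law $Q_\theta$ as follows. Whenever $\min_a\sum_iw_i\theta_{ia}\ge cW$, every event $E$ and every $1\le u\le W$ satisfy*
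$$Q_\theta(E)\le P_\theta(E)+\{(e^{Cu/\lambda}-1)P_\theta(E)\}^{1/2}+C/u.\tag{4}$$

Taking $u=\sqrt\lambda$ shows that, for large $W$, the simulated graph is within $O(\lambda^{-1/4})$ of the real one in total variation. For fixed $\lambda$, (4) shows that a consistent test based on the graph yields one based on the counts.

## 5 Estimation under the degree-corrected stochastic block model

We treat both tasks together. For counting, put $\varepsilon=\Delta$ and $r=2m-2$. For locating, put $r=2m-1$. In either case, let
$$\rho=\Delta\vee\varepsilon,\qquad\psi(t)=(1\wedge t\varepsilon^2)(1\wedge t\rho^2)^{r-1},\qquad N=\sum_i\psi(t_i).$$
Conditions (2) and (3) both say that $N\to\infty$.

**Algorithm 1 (Counting and locating communities)**

1. Split the nodes at random and compute $L$ embeddings, or *views*, of one part (Section 5.1).
2. Find a configuration of community positions which passes a family of degree-weighted tests (Section 5.2).
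3. Return the size of the configuration, or the matrix it determines (Section 5.3).

The number $L$ depends only on $\bar K$ and is fixed below.

### 5.1 Conditionally independent random walk embeddings

Assign each node independently and uniformly to one of the sets $V_0,V_1,\dots,V_L,V_*$. Disjoint sets of nodes are used in a similar way for the star counts of Anandkumar et al. [3].

For a matrix $\mathbf R$, let $\|\mathbf R\|_\square$ be the maximum of $u^\top\mathbf Rv$ over vectors $u,v$ with entries $\pm1$. Sparse graphs concentrate in this norm [8]. Alon and Naor [2] give a polynomial-time algorithm which finds sign vectors with $u^\top\mathbf Rv\ge\kappa\|\mathbf R\|_\square$, for an absolute constant $\kappa>0$.

For each view $b\in\{1,\dots,L\}$, let $\mathbf R_0$ be the $V_b\times V_0$ submatrix of $\mathbf A$. For $p=1,\dots,\bar K$, find such vectors $u_p,v_p$ for $\mathbf R_{p-1}$ and take a step of Gaussian elimination:
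$$\mathbf R_p=\mathbf R_{p-1}-\frac{\mathbf R_{p-1}v_pu_p^\top\mathbf R_{p-1}}{u_p^\top\mathbf R_{p-1}v_p}.\tag{5}$$
Set $\mathbf R_p=0$ if $\mathbf R_{p-1}=0$.

For $j\in V_b$, let $f_j\in[-1,1]^{\bar K}$ be the average of $(v_1,\dots,v_{\bar K})$ over the neighbours of $j$ in $V_0$, or zero if there are none. For $i\in V_*$, define
$$D_i=1+\sum_{j\in V_0}\mathbf A_{ij},\qquad h_i=D_i^{-1/2},\qquad Z_i^b=\frac1{D_i}\sum_{j\in V_b}\mathbf A_{ij}(1,f_j).$$
The conditional mean of $Z_i^b$ lies on the ray through a point $(1,q^b_{z_i})$, and its error is of order $h_i$. Lemma A.2 gives a constant $c_1=c_1(\bar K,c)\in(0,1)$ such that $\|q_k^b-q_\ell^b\|\ge c_1\delta_{k\ell}$ with high probability. We put $c_2=c_1c/(2\bar K)$.

### 5.2 Degree-weighted tests

A *point* $x=(x^1,\dots,x^L)$ has one position $x^b\in[-1,1]^{\bar K}$ in each view. A *candidate* is a non-empty list of at most $\bar K$ points such that, in every view,

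- the points are at least $c_1\Delta$ apart;
- each point is at distance less than $c_1c$ from at most $m$ points, including itself.

Let $\mathbf x,\mathbf x'$ be candidates and let $U$ be their concatenation. A point $y_0$ of $\mathbf x$ is *exposed* against $\mathbf x'$ in view $b$ if, in that view,

- (E1) every point of $\mathbf x'$ is at distance at least $c_1\varepsilon/2$ from $y_0$;
- (E2) at most $r$ other points of $U$ are at distance less than $c_2$ from $y_0$.

In such a view, list the points of $U$ at distance at least $c_1\varepsilon/2$ from $y_0$ as $y_1,\dots,y_J$, in non-decreasing order of $R_j^b=\|y_j^b-y_0^b\|$. Here and below, ties are broken by index.

A *probe of $\mathbf x$ against $\mathbf x'$* consists of a point $y_0$ of $\mathbf x$ and $4^{\bar K}$ views in which $y_0$ is exposed, all giving the same ordered list. By the pigeonhole principle, there is $L_1=L_1(\bar K)$ such that a probe exists whenever each of $L_1$ views has an exposed point. We take $L=4L_1$.

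Each probe defines a statistic. For $j=J,J-1,\dots,1$ in turn, let $\mathcal B_j$ consist of the $2^j$ unused views of the probe with the largest $R_j^b$. Let $b_j$ minimise $R^b_j$ over $\mathcal B_j$, and write $R_j=R_j^{b_j}$. Then
$$R_j^b\ge R_j\ \text{ for }b\in\mathcal B_j,\qquad R_j^b\le R_j\ \text{ for }b\in\mathcal B_l,\ l<j.\tag{6}$$
For $b\in\mathcal B_j$, define a linear form $g^b$ on $\mathbb R^{\bar K+1}$ by
$$g^b(1,x)=\langle y_j^b-x,\ y_j^b-y_0^b\rangle/(R_j^b)^2.$$
It equals one at $y_0^b$ and zero at $y_j^b$. Let $\mathcal B(h)$ contain, for each $j$, all of $\mathcal B_j$ if $R_j>h$, and only $b_j$ otherwise. The statistic is
$$\Phi=\sum_{i\in V_*}\psi(D_i)\prod_{b\in\mathcal B(h_i)}g^b(Z_i^b).\tag{7}$$

Both the weight and the polynomial depend on the node's degree. A node precise enough to distinguish $y_j$ from $y_0$ uses a zero of high order at $y_j$, while a less precise node uses a simple zero. This controls the variance at all scales of degree at once.

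Let $\hat N=\sum_{i\in V_*}\psi(D_i)$. A candidate $\mathbf x$ is *accepted* if $\Phi>\hat N^{3/4}$ for every probe of $\mathbf x$ against any candidate, and $\Phi\le\hat N^{3/4}$ for every probe of any candidate against $\mathbf x$.

### 5.3 The estimates

Choose an accepted candidate $\mathbf x$, returning an arbitrary answer if there is none. Let $\hat K$ be its length.

To estimate $\mathbf B$, form
$$\hat\Gamma^b=\sum_{j,j'\in V_b}\mathbf A_{jj'}(1,f_j)(1,f_{j'})^\top.$$
Obtain $\tilde\Gamma^b$ by setting to zero the eigenvalues of modulus below $\|\hat\Gamma^b\|^{3/4}$. With $+$ denoting the pseudo-inverse, put
$$\hat{\mathbf B}^b_{k\ell}=(1,x_k^b)^\top(\tilde\Gamma^b)^+(1,x_\ell^b).$$
Discard any of these matrices whose diagonal is not positive. Among the rest, let $\hat{\mathbf B}$ be the centre of the smallest $\mathcal L$-ball containing more than $L/2$ of them.

Acceptance is a first-order formula over the reals, with a bounded number of variables and polynomially many inequalities of bounded degree. For fixed $\bar K$, the algorithm therefore needs polynomially many arithmetic operations [5]. The exponent and $L$ are very large, so the algorithm establishes the limits but is not a practical proposal.

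## 6 Conclusion

Under (1) and (A1)–(A4), the ability to count nearby communities is decided by one truncated power sum of the degrees. Under (A5), a second sum decides the ability to locate them. Both limits arise from viewing the nodes as a degree-weighted mixture, and that view remains accurate at bounded degree, where no central limit theorem is available. It remains open whether a practical likelihood method attains these limits, and how they pass into the Kesten–Stigum threshold as (A4) is relaxed.

## A Proofs of sufficiency in Theorems 4.1 and 4.2

Constants $C$, and those implicit in $\asymp$, depend only on $\bar K$ and $c$. The notation $O_{\mathbb P}$ means bounded in probability, and "with high probability" means with probability tending to one. Both are uniform over the class. Unmarked norms are Euclidean or spectral. We take $n$ large enough that $\rho\le1$ and $c_1\varepsilon/2\le c_2$.

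Integrating (A2) over level sets gives, for every non-decreasing $\varphi\ge0$,
$$\sum_i\pi_{ik}\varphi(w_i/c)\ge c\sum_i\varphi(w_i).\tag{8}$$
In particular, $s_k\ge c^2$.

### A.1 The views preserve separation

**Lemma A.1.** *If $\mathbf P$ has the dimensions of $\mathbf R_0$ and rank at most $\bar K$, then every vector $a$ satisfies*
$$\|a^\top\mathbf P\|_1\le C\max_p|a^\top\mathbf Pv_p|+C\|a\|_\infty\|\mathbf R_0-\mathbf P\|_\square.$$

*Proof.* We use $\|xy^\top\|_\square=\|x\|_1\|y\|_1$, and $\|\mathbf Rv\|_1,\|u^\top\mathbf R\|_1\le\|\mathbf R\|_\square$ for sign vectors $u,v$.

Let $e_p$ be the distance, in this norm, from $\mathbf R_p$ to the matrices of rank at most $\bar K-p$. We claim that $e_p\le Ce_{p-1}$. Assume that $\mathbf R=\mathbf R_{p-1}\ne0$, and let $\mathbf M$ attain $e_{p-1}$.

If $e_{p-1}>\kappa\|\mathbf R\|_\square/2$, then $e_p\le\|\mathbf R_p\|_\square\le(1+1/\kappa)\|\mathbf R\|_\square\le Ce_{p-1}$.

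Otherwise, $u_p^\top\mathbf Mv_p\ge\kappa\|\mathbf R\|_\square/2$ and $\|\mathbf M\|_\square\le2\|\mathbf R\|_\square$. Applying (5) to $\mathbf M$, with the same $u_p,v_p$, lowers its rank, since it adds $v_p$ to the kernel. Replacing $\mathbf R$ by $\mathbf M$ in (5), one occurrence at a time, changes the result by at most $Ce_{p-1}$. This proves the claim, and hence $\|\mathbf R_{\bar K}\|_\square\le C\|\mathbf R_0-\mathbf P\|_\square$.

Next, let $d_p=\|a^\top(\mathbf R_0-\mathbf R_p)\|_1$. By (5),
$$d_p\le d_{p-1}+\kappa^{-1}|a^\top\mathbf R_{p-1}v_p|\le(1+\kappa^{-1})d_{p-1}+\kappa^{-1}|a^\top\mathbf R_0v_p|.$$
Therefore $\|a^\top\mathbf R_0\|_1\le C\max_p|a^\top\mathbf R_0v_p|+\|a\|_\infty\|\mathbf R_{\bar K}\|_\square$. Replacing $\mathbf R_0$ by $\mathbf P$ costs at most $C\|a\|_\infty\|\mathbf R_0-\mathbf P\|_\square$. ∎

For $0\le b\le L$, define
$$S_\ell^b=\sum_{j\in V_b:\,z_j=\ell}w_j,\qquad\beta_k^b=\sum_\ell\mathbf B_{k\ell}S_\ell^b,\qquad\Pi^b_{k\ell}=\mathbf B_{k\ell}S_\ell^b/\beta_k^b.$$
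For $b\ge1$, also define
$$\bar f_\ell^b=\frac1{S_\ell^b}\sum_{j\in V_b:\,z_j=\ell}w_jf_j,\qquad q_k^b=\sum_\ell\Pi^b_{k\ell}\bar f^b_\ell.$$
The variance of $S_\ell^b$ is at most $W$, and $W\ge\sqrt n$. We may therefore work on an event of high probability, determined by the split and the labels, on which
$$\gamma_\ell^b:=\frac{(L+2)S_\ell^b}{Ws_\ell}=1+o(1),\qquad S^b_\ell\asymp\beta_k^b\asymp W.\tag{9}$$

**Lemma A.2.** *There is $c_1>0$ such that, if $C_0$ is large enough, the following hold with high probability in every view.*

*(a) If $\|\omega\Pi\|_1\ge(c/2)\|\omega\|_1$, then $\|\sum_\ell\omega_\ell\bar f_\ell^b\|\ge2c_1\|\omega\|_1$.*

*(b) $\|q_k^b-q_\ell^b\|\ge c_1\delta_{k\ell}$ for all $k,\ell$.*

*Proof.* Condition on the split and the labels, and let $\mathbf P=\mathbb E\mathbf R_0$. For fixed signs, $u^\top(\mathbf R_0-\mathbf P)v$ has variance at most $W^2$. By Bernstein's inequality, it exceeds $3W\sqrt n$ with probability at most $e^{-9n/4}$. There are at most $2^n$ choices of signs, so with high probability
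$$e:=\|\mathbf R_0-\mathbf P\|_\square/W^2\le3/\sqrt{C_0}.$$

Let $\mathbf V$ have columns $v_1,\dots,v_{\bar K}$. Row $j$ of $\mathbf P$ has sum $\tau_j=w_j\beta^0_{z_j}$, and $(\mathbf{PV})_j/\tau_j$ is a vector $f^*_{z_j}$ depending only on the label. If $d_j$ is the sum of row $j$ of $\mathbf R_0$, then
$$\tau_j(f_j-f^*_{z_j})=(\tau_j-d_j)f_j+\{(\mathbf R_0-\mathbf P)\mathbf V\}_j.$$
Summing norms over $j$ and using (9) gives $\|\bar f_\ell^b-f_\ell^*\|\le Ce$.

Apply Lemma A.1 with $a_j=\omega_{z_j}/(S^b_{z_j}\beta^0_{z_j})$. For this vector,
$$\|a^\top\mathbf P\|_1=\|\omega\Pi^0\|_1,\qquad a^\top\mathbf{PV}=\sum_\ell\omega_\ell f_\ell^*,\qquad\|a\|_\infty\le C\|\omega\|_1/W^2.$$
Hence
$$\|\omega\Pi^0\|_1\le C\Big\|\sum_\ell\omega_\ell\bar f^b_\ell\Big\|+Ce\|\omega\|_1.$$
Since $\Pi^0=\Pi+o(1)$, part (a) follows on choosing $C_0$ so that $Ce\le c/4$.

For (b), $\Pi_k^b$ is the image of $\Pi_k$ under the map $x\mapsto(\gamma^b_\ell x_\ell)_\ell/\sum_\ell\gamma^b_\ell x_\ell$. On the simplex, this map differs from the identity by a map with Lipschitz constant $o(1)$. Thus $\Pi_k^b-\Pi_\ell^b=\Pi_k-\Pi_\ell+o(\delta_{k\ell})$. By (A4), part (a) applies to $\omega=\Pi_k^b-\Pi_\ell^b$, which gives (b). ∎

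By (b) and (A3), the true configuration $\mathbf q=(q_1,\dots,q_K)$ is a candidate with high probability.

### A.2 Estimated degrees

Let $N'=\sum_{i:t_i\ge1}\psi(t_i)$. For $1\le t\le W$, we have $\psi(t)\ge1\wedge t\psi(1)\ge t\{W^{-1}\wedge\psi(1)\}$. Also $\sum_{i:t_i\ge1}t_i\ge W^2/2$ by (1). It follows that
$$N'\ge\tfrac12\{W\wedge W^2\psi(1)\}.\tag{10}$$

If $\psi(1)>n^{-1/2}$, we run the algorithm with $\varepsilon$ and $\Delta$ reduced by a common factor, chosen so that $\psi(1)=n^{-1/2}$. This only strengthens the desired conclusions, and (10) shows that $N$ still diverges. We may thus assume that $\psi(1)\le n^{-1/2}$. Then (10) gives $n\psi(1)\le2N'$, so
$$N'\le N\le\sum_i\psi(t_i\vee1)\le3N'.\tag{11}$$

**Lemma A.3.** *Suppose that $N\to\infty$, and let $\alpha_i=t_i/D_i$. Then*
$$\sum_{i\in V_*}\psi(D_i)(1+\alpha_i)^{2L}=O_{\mathbb P}(N).$$
*Moreover, with high probability, every $k$ satisfies*
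$$\sum_{i\in V_*:\,z_i=k}\psi(D_i)(1\wedge\alpha_i)^L\ge N/C.$$

*Proof.* Given the split and the labels, the variables $D_i-1$ are independent sums of independent Bernoulli variables, with means of order $t_i$. By Chernoff bounds, $D_i/(t_i\vee1)$ and its reciprocal have bounded moments of every fixed order. Since $\psi(at)\le a^r\psi(t)$ for $a\ge1$, the $i$th term of the first sum has mean at most $C\psi(t_i\vee1)$. The first claim follows from (11).

The terms of the second sum lie in $[0,1]$. They have conditional mean at least $\psi(t_i)/C$ when $t_i\ge c$. Applying (8) with $\varphi(w)=\psi(wW)\mathbb I\{wW\ge1\}$ shows that
$$\sum_i\psi(t_i)\,\mathbb I\{i\in V_*,\ z_i=k,\ t_i\ge c\}$$
has mean at least $N'/C$. This is also a sum of independent variables in $[0,1]$. Apply Chebyshev's inequality to it, and then conditionally to the sum in the statement. ∎

In particular, $\hat N^{3/4}/\sqrt N\to\infty$ and $\hat N^{3/4}/N\to0$ in probability.

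### A.3 Uniform control of the tests

**Lemma A.4.** *For every probe, every $x\in U$ and every $h\in(0,1]$,*
$$\prod_{b\in\mathcal B(h)}\{|g^b(1,x^b)|+h\|g^b\|\}\le C\psi(h^{-2})^{-1/2}.$$

*Proof.* The factor belonging to $b\in\mathcal B_l$ is at most $C(\|x^b-y_l^b\|+h)/R_l^b$. Put $M_l=1\vee(h/R_l)$. Note that either $M_l=1$ or only one view of $\mathcal B_l$ is used.

If $x$ is not among $y_{l+1},\dots,y_J$, then $\|x^b-y_l^b\|\le2R_l^b$, and the factor is at most $CM_l$.

If $x=y_j$ with $j>l$, then $\|x^b-y_l^b\|\le2R_j^b\le2R_j$ by (6). The factor is then at most $CM_l\{1\vee(R_j/h)\}$. Fewer than $2^j$ factors carry this extra multiplier. When it exceeds one, all $2^j$ views of $\mathcal B_j$ are used, and each contributes at most $Ch/R_j$. The extra multipliers are therefore cancelled, and in all cases the product is at most $C\prod_lM_l$.

In each view of the probe, the other points of $\mathbf x$ are at least $c_1\Delta$ from $y_0$, and at most one point of $\mathbf x'$ is closer than $c_1\Delta/2$. Together with (E2), this gives
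$$R_1\ge c_1\varepsilon/2,\qquad R_l\ge c_1\rho/2\quad(l\ge2),\qquad R_l\ge c_2\quad(l>r).$$
Hence $\prod_lM_l\le C(1\vee h/\varepsilon)(1\vee h/\rho)^{r-1}=C\psi(h^{-2})^{-1/2}$. ∎

**Lemma A.5.** *If $N\to\infty$, then $\mathbf q$ is accepted with high probability.*

*Proof.* Condition on the split, the labels and all edges meeting $V_0$. Then
$$Z_i^b=a_i^b(1,q_{z_i}^b)+\xi_i^b,\qquad a_i^b=w_i\beta_{z_i}^b/D_i\asymp\alpha_i.$$
The errors $\xi_i^b$ are centred and independent over $(i,b)$, with $\mathbb E\|\xi_i^b\|^2\le C\alpha_ih_i^2$. Let $\Phi_0$ be the value of (7) with all errors set to zero.

Consider a probe against $\mathbf q$. By (E1), each $q_k$ is one of the points $y_j$, $j\ge1$, so the factor from view $b_j$ vanishes at $q_k$. Thus $\Phi_0=0$.

Now consider a probe of $\mathbf q$, with $y_0=q_k$. A true point among $y_1,\dots,y_J$ again contributes zero. Any other true point is closer to $y_0$ than all of these, in every view of the probe, so its factors are positive. At $q_k$ every factor equals one. Lemma A.3 therefore gives $\Phi_0\ge N/C$.

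It remains to show that $\Phi-\Phi_0=O_{\mathbb P}(\sqrt N)$, uniformly over both kinds of probe. For a community $k$ and sets $\emptyset\ne\mathcal J\subseteq\mathcal C\subseteq\{1,\dots,L\}$, define the tensors
$$\eta_i=\psi(D_i)^{1/2}h_i^{-|\mathcal J|}\prod_{b\in\mathcal C\setminus\mathcal J}a_i^b\ \bigotimes_{b\in\mathcal J}\xi_i^b,\qquad i\in V_*,\ z_i=k.$$
These do not depend on the probe. They are independent and centred, and $\mathbb E\|\eta_i\|^2\le C\psi(D_i)(1+\alpha_i)^{2L}$. Order the nodes by $D_i$. By Kolmogorov's maximal inequality and Lemma A.3, the largest norm of a partial sum is $O_{\mathbb P}(\sqrt N)$. This holds simultaneously for the boundedly many choices of $(k,\mathcal J,\mathcal C)$.

Given a probe, cut the ordering wherever $h_i$ crosses $\varepsilon$, $\rho$ or one of the $R_j$. On each resulting interval $I$, the set $\mathcal B(h_i)$ equals a fixed $\mathcal C$. Expanding the products writes $\Phi-\Phi_0$ as a sum of boundedly many terms
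$$\sum_{i\in I}\chi(h_i)\Big\langle\bigotimes_{b\in\mathcal J}\frac{g^b}{\|g^b\|},\ \eta_i\Big\rangle,$$
where
$$\chi(h)=\psi(h^{-2})^{1/2}\prod_{b\in\mathcal J}h\|g^b\|\prod_{b\in\mathcal C\setminus\mathcal J}g^b(1,q_k^b).$$
On $I$, the function $\chi$ is a constant times a power of $h$, so it is monotone. It is bounded by Lemma A.4, since $q_k\in U$. Summation by parts bounds each term by $C$ times the largest norm of a partial sum of the $\eta_i$. This proves the uniform bound, and the lemma follows from the size of the threshold. ∎

By the definition of acceptance, there is no probe between two accepted candidates. We now compare an accepted candidate with $\mathbf q$.

### A.4 Counting

Suppose that a candidate $\mathbf x$ is longer than a candidate $\mathbf x'$, and fix a view. Join two points of $U$ if their distance is less than $c_2$. Each connected component has diameter less than $c_1c$, so it contains at most $m$ points of each candidate.

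Some component contains more points of $\mathbf x$ than of $\mathbf x'$, and hence at most $2m-1$ points in total. Each point of $\mathbf x'$ is at distance less than $c_1\Delta/2$ from at most one point of $\mathbf x$. Some point of $\mathbf x$ in this component therefore satisfies (E1). It also satisfies (E2) with $r=2m-2$.

Every view thus has an exposed point, so a probe exists. Consequently all accepted candidates have the same length, and Lemma A.5 gives $\hat K=K$ with high probability. ∎

### A.5 Locating

With $r=2m-1$, condition (E2) is automatic, since an open ball of radius $c_2$ contains at most $m$ points of each candidate. There is no probe in either direction between the accepted $\mathbf x$ and $\mathbf q$. Fewer than $2L_1=L/2$ views can therefore have an exposed point. In every other view, the sets $\{x_k^b\}$ and $\{q_k^b\}$ are within Hausdorff distance $c_1\varepsilon/2$.

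Fix such a view and drop its superscript. Let $\mathbf G$ have rows $S_\ell(1,\bar f_\ell)$, and put $\Gamma=\mathbf G^\top\mathbf{BG}$. Given the split and the labels, the edges within the view are independent of the $f_j$. The entries of $\hat\Gamma$ have conditional variance $O(W^2)$, and the missing diagonal terms total $O(W)$. Hence $\hat\Gamma=\Gamma+O_{\mathbb P}(W)$.

Write $\mathbf B=\mathbf U\Lambda\mathbf U^\top$, where $\Lambda$ is diagonal and invertible and $\mathbf U$ has orthonormal columns. If $u$ is in the column space of $\mathbf B$, then $(s_\ell u_\ell)_\ell$ is in the row space of $\Pi$. Condition (A5) now has two consequences.

First, with $\mathbf E=\operatorname{diag}\{s_k/(\mathbf Bs)_k\}$, the smallest singular value of $\Lambda\mathbf U^\top\mathbf{EU}$ is at least $1/C$. Since $\|\mathbf E\|\le C$, this gives $\|\Lambda^{-1}\|\le C$.

Second, by (9), Lemma A.2(a) applies to $\omega=(S_\ell u_\ell)_\ell$. Thus $\mathbf H=\mathbf U^\top\mathbf G$ has full row rank, with singular values of order $W$.

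The non-zero eigenvalues of $\Gamma=\mathbf H^\top\Lambda\mathbf H$ are therefore of order $W^2$ in modulus, and $\mathbf{BG}\Gamma^+\mathbf G^\top\mathbf B=\mathbf B$. Column $k$ of $\mathbf G^\top\mathbf B$ is $\beta_k(1,q_k)$, so
$$(1,q_k)^\top\Gamma^+(1,q_\ell)=\frac{\mathbf B_{k\ell}}{\beta_k\beta_\ell}\asymp W^{-2}.\tag{12}$$

With high probability, $\tilde\Gamma$ has the same rank as $\Gamma$, and $\tilde\Gamma-\Gamma=O_{\mathbb P}(W)$. For matrices of equal rank, $\|\tilde\Gamma^+-\Gamma^+\|\le3\|\tilde\Gamma^+\|\|\Gamma^+\|\|\tilde\Gamma-\Gamma\|$ by [18]. This is $O_{\mathbb P}(W^{-3})$.

Normalising (12) to unit diagonal removes the factors $\beta_k$. We conclude that
$$\mathcal L(\hat{\mathbf B}^b,\mathbf B)\le C\varepsilon+O_{\mathbb P}(W^{-1}).$$
Since $W^2\varepsilon^2\ge N\to\infty$, the last term is negligible. The bound holds in more than half of the views, so the triangle inequality gives $\mathcal L(\hat{\mathbf B},\mathbf B)\le C\varepsilon$ with high probability.

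Finally, replacing $\varepsilon$ by $a\varepsilon$ with $a\le1$ multiplies $N$ by at least $a^{2r}$. Running the algorithm with $a=a_n\to0$ sufficiently slowly gives error $o_{\mathbb P}(\varepsilon)$. ∎

## B Proof of Theorem 4.4

Constants here depend on $T,J,c$. We first show that Bernoulli edges can be obtained exactly from Poisson ones, in the spirit of a Bernoulli factory [13].

**Lemma B.1.** *Given $J'$ and $c$, there is $\zeta$ with the following property. For every set of at most $J'$ values $p\in(0,1-c]$, some function $\varphi:\{0,1,\dots\}\to[0,1]$ satisfies $\mathbb E\varphi(X)=p$ at each of these values, where $X\sim\text{Poisson}(\zeta p)$.*

*Proof.* Let $x_0=(1-c/2)\zeta$, and let $(x)_j$ denote the falling factorial. For a polynomial $g(p)=\sum_{j<J'}g_jp^j$, put
$$\varphi_g(x)=\mathbb I\{x\le x_0\}\sum_jg_j(x)_{j+1}\zeta^{-j-1}.$$
Then $\mathbb E\varphi_g(X)=p\{g(p)-e_g(p)\}$, where
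$$e_g(p)=\sum_jg_jp^j\,\mathbb P(X>x_0-j-1).$$
We have $\frac{d}{dp}\mathbb P(X>x)=\zeta\{\mathbb P(X>x-1)-\mathbb P(X>x)\}$. By a Chernoff bound, $e_g$ and its first $J'$ derivatives are therefore at most $C\zeta^{J'}e^{-\zeta/C}\|g\|$ in modulus on $[0,1-c]$. Here $\|g\|$ is the norm of the coefficient vector.

Let $\mathcal I$ denote polynomial interpolation at the given values. Divided differences are bounded by derivatives. Newton's formula thus shows that the linear map $g\mapsto\mathcal Ie_g$ has norm tending to zero as $\zeta\to\infty$, uniformly in the values.

For large $\zeta$, the equation $g=1+\mathcal Ie_g$ consequently has a solution $g=1+o(1)$. This gives the required expectations. For $x\le x_0$ we have $\varphi_g(x)=(x/\zeta)\{1+o(1)\}$ uniformly, so $\varphi_g$ takes values in $[0,1]$. ∎

For each pair of nodes, $p_{ij}=w_iw_j\theta_i^\top\mathbf M\theta_j$ belongs to a known set of at most $J^2$ values. By the lemma, it suffices to simulate a multigraph with independent $\text{Poisson}(\zeta p_{ij})$ edge counts.

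We colour its edges by type, as in [4]. Let $S_a=\sum_iw_i\theta_{ia}$, and let $F_a$ be the distribution on nodes with masses $w_i\theta_{ia}/S_a$. For each ordered pair $(a,a')$, draw a Poisson number of edges with mean
$$\mu_{aa'}=\zeta\mathbf M_{aa'}S_aS_{a'}/2.$$
Give each edge independent endpoints from $F_a$ and $F_{a'}$, and discard loops. By Poisson splitting, this is the required multigraph.

To imitate this construction from the counts, list node $i$ exactly $Y_{ia}$ times and shuffle the list. Given its length $Y_a=\sum_iY_{ia}$, the list is an independent sample from $F_a$. Put $\hat S_a=Y_a/(\lambda W)$ and define $\hat\mu_{aa'}$ accordingly. Draw the numbers of edges with these means, and read their endpoints from the lists. If a list runs out, return the empty graph. This map does not involve $\theta$.

The estimate $\hat S_a$ is unbiased, with variance at most $1/\lambda$. Outside an event of probability $T/u$, therefore,
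$$\max_a|\hat S_a-S_a|^2\le u/\lambda.\tag{13}$$
We may assume that $W$ is large, since otherwise (4) is trivial. As $u\le W$, (13) gives $\hat S_a\asymp W$ and
$$\sum_{a,a'}(\hat\mu_{aa'}-\mu_{aa'})^2/\mu_{aa'}\le Cu/\lambda.$$

Condition on lengths satisfying (13). The number of endpoints needed has mean and variance at most $CW^2$, while each list has length at least $\lambda cW^2/2$. For $\lambda\ge\lambda_0$, a list runs out with probability at most $C/W^2\le C/u$.

Up to this event, the output agrees with that obtained by extending the lists to infinite independent samples. That output differs from the exact construction only through the Poisson means. Its $\chi^2$ divergence from $P_\theta$ is therefore at most
$$\exp\Big\{\sum_{a,a'}(\hat\mu_{aa'}-\mu_{aa'})^2/\mu_{aa'}\Big\}-1\le e^{Cu/\lambda}-1.$$
The Cauchy–Schwarz inequality now gives (4). ∎

## C Proofs of necessity and of Corollary 4.3

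Use the notation of Section 5, with the original $\varepsilon$ and $\Delta$. If $N$ does not tend to infinity, pass to a subsequence on which it is bounded.

**A family of models.** Let $\mu$ be a probability measure with at most $m$ atoms, all tending to zero, whose masses are bounded below in terms of $m$. Independently give each node the position $1$ with probability $1/2$, and otherwise a position drawn from $\mu$. The possible positions $x_k$ are the communities, and
$$\mathbf B_{k\ell}=(2+x_kx_\ell)/4.$$

For small $c$, (A1) and (A2) hold. With $\bar x=\sum_ks_kx_k\to1/2$,
$$\Pi_{k\ell}=s_\ell\Big\{1+(x_\ell-\bar x)\frac{x_k}{2+x_k\bar x}\Big\}.$$
Thus $\delta_{k\ell}=\{1/4+o(1)\}|x_k-x_\ell|$ between atoms of $\mu$, and their distance from the remaining community tends to $1/5$.

The row space of $\Pi$ consists of the vectors $(s_\ell\{a+a'(x_\ell-\bar x)\})_\ell$, whose norms are of order $|a|+|a'|$. In these coordinates, multiplication by $\Pi$ converges to the invertible map $(a,a')\mapsto(a,a/5+a'/10)$. So (A5) holds for small $c$. For large $n$, the model therefore belongs to $\mathcal M_0(\Delta)$ whenever the atoms are at least $5\Delta$ apart.

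**Two hypotheses for counting.** Put masses proportional to $\binom rj$ at the points $5\rho j$, $0\le j\le r$. Let $\mu$ use the even indices and $\nu$ the odd ones. These measures have $m$ and $m-1$ atoms. Their moments agree below order $r$, because an $r$th finite difference annihilates polynomials of lower degree.

**Two hypotheses for locating.** Consider the map from $m$ atoms and their masses to the moments of orders $0,\dots,2m-1$. At the uniform measure on $\{0,\dots,m-1\}$, its Jacobian is a confluent Vandermonde matrix with rescaled columns, and is invertible. There is thus a smooth family $\nu_a$, $0\le a\le a_0$, starting at this measure, along which the moment of order $r=2m-1$ increases by $a$ and the lower moments are unchanged.

The monic polynomial $x\prod_{j=1}^{m-1}(x-j)^2$ has integral $a$ under $\nu_a$. Differentiating at $a=0$ shows that the smallest atom moves at non-zero speed.

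Let $\mu$ and $\nu$ be the dilations by $6\rho$ of $\nu_0$ and $\nu_{a_0\varepsilon/\rho}$. For small $a_0$, each has atoms at least $5\rho$ apart and masses at least $1/(2m)$. Corresponding atoms differ by $O(\varepsilon)$ and corresponding masses by $O(\varepsilon/\rho)$. The smallest atoms differ by at least $\varepsilon/C$.

The smallest entry of $\bar{\mathbf B}$ is $(2+x)/\sqrt{3(2+x^2)}$, where $x$ is the smallest atom. This function has positive derivative at zero, and the smallest entry is 1-Lipschitz with respect to $\mathcal L$. The two models are therefore at least $\varepsilon/C$ apart in loss.

**Reduction to counts.** In either problem, a successful estimator gives a consistent test between the two models.

Apply Theorem 4.4 with constant $1/5$ and three types, having positions $1,1,-1$. Let $\mathbf M$ be given by the same formula as $\mathbf B$. Represent the community at $1$ by $\theta=(1,0,0)$, and an atom $x$ by
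$$\theta=\Big(0,\frac{1+x}2,\frac{1-x}2\Big).$$
Let $\Theta$ contain the vectors arising under both hypotheses, so that the same map is used for each, and fix $\lambda=\lambda_0$.

The condition on $\sum_iw_i\theta_{ia}$ holds with high probability. Average (4) over the labels and any randomisation of the test, using Jensen's inequality. Letting $n\to\infty$ and then $u\to\infty$, we obtain a consistent test based on the counts. We show that no such test exists.

**The counts do not separate the hypotheses.** Fix a node, and write $t=t_i$ and $\tau=\lambda t$. Let $Q_x$ be the law of two independent Poisson counts with means $\tau(1\pm x)/2$, and let $Q_\mu=\int Q_x\,d\mu(x)$. Direct calculation gives
$$\int\frac{dQ_x}{dQ_0}\frac{dQ_{x'}}{dQ_0}\,dQ_0=e^{\tau xx'}.$$
In both constructions $\mu$ has an atom at zero, so $Q_\mu\ge\mu(\{0\})Q_0$. The squared Hellinger distance $\mathsf H_i^2=\int(\sqrt{dQ_\mu}-\sqrt{dQ_\nu})^2$ therefore satisfies
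$$\mathsf H_i^2\le\frac1{\mu(\{0\})}\sum_{j\ge r}\frac{\tau^j}{j!}\Big\{\int x^j\,d(\mu-\nu)\Big\}^2.$$
The $j$th moment difference is at most $C(\varepsilon/\rho)(C\rho)^j$. If $t\rho^2\le1$, it follows that
$$\mathsf H_i^2\le C(\varepsilon/\rho)^2(t\rho^2)^r=C\psi(t).$$

Now suppose that $t\rho^2>1$. For counting, $\mathsf H_i^2\le2=2\psi(t)$. For locating, change first the masses and then the atoms. The squared Hellinger distance between $Q_x$ and $Q_{x'}$ is at most $C\tau(x-x')^2$ near zero, so
$$\mathsf H_i^2\le C\{(\varepsilon/\rho)^2+(1\wedge t\varepsilon^2)\}\le C\psi(t).$$

The counts of different nodes are independent. For each node, the two hypotheses share a mixture component of mass $1/2$. By concavity, their Hellinger affinity is at least $1-\mathsf H_i^2/4\ge1/2$. The affinity of the two product laws is thus at least $e^{-CN}$, which is bounded away from zero. No consistent test exists, and this completes the proofs of Theorems 4.1 and 4.2. ∎

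**Proof of Corollary 4.3.** For (a), the sum in (2) is of order $n(1\wedge t\Delta^2)^{2m-2}$. The sum in (3) is of order $n$ if $t\varepsilon^2\ge1$, and otherwise of order
$$n(t\varepsilon^2)^{2m-1}\ \vee\ nt\varepsilon^2(1\wedge t\Delta^2)^{2m-2}.$$
These expressions give the stated limits.

For (b), let $x=n\varepsilon^{2\alpha}$, with $\varepsilon=\Delta$ for counting. Then $N\asymp\sum_i\{1\wedge(x/i)^{r/\alpha}\}$. If $r<\alpha$, this is of order $n\varepsilon^{2r}$. If $r>\alpha$, it diverges exactly when $x\to\infty$. If $r=\alpha$, it diverges exactly when $x\log n\to\infty$. ∎
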